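# Mixing Depth Characterises Maximal Expressivity for Linear CDEs with Rank-One Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Which structured state-transition matrices make a linear controlled differential equation maximally expressive? This work answers the question for one layer with a linear readout, driven by time-augmented paths, when each matrix is $U\operatorname{diag}(\theta)W$ plus a free term of rank at most $r$. Here $U$ and $W$ are arbitrary matrices shared by all channels. This form covers every linear space spanned by rank-one matrices, and includes the diagonal, diagonal-plus-low-rank, block-diagonal, sparse, and Walsh–Hadamard structures. We introduce the *mixing depth* of $WU$, an integer counting the rounds of splitting and rank-one correction needed to reduce it to zero. A family of these structures is maximally expressive if and only if mixing depth plus $r$ is unbounded. A sequence of them admits maximal probabilistic expressivity if and only if this quantity tends to infinity, in which case every absolutely continuous initialisation works after rescaling. The result is quantitative: mixing depth within a polylogarithmic factor of the dimension of a truncated signature suffices to approximate all of its coordinates.

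## 1 Introduction

Linear controlled differential equations (CDEs) describe many sequence models that can be evaluated in parallel. With dense state-transition matrices they approximate any continuous function on a compact set of time-augmented paths [4]. With diagonal matrices they do not [2]. Structured Linear CDEs (SLiCEs) lie between these extremes. Walker et al. [1] proved that block-diagonal matrices with growing blocks, random sparse matrices, and Walsh–Hadamard matrices retain maximal expressivity. Movahedi et al. [3] did so for diagonal-plus-low-rank (DPLR) matrices of growing rank.

These results treat one random ensemble at a time and give sufficient conditions. Walker et al. therefore asked for a characterisation of the structures with maximal probabilistic expressivity, and for results at finite hidden dimension [1, Section 6]. This paper gives a characterisation, with finite-dimensional bounds, for a class containing all five structures they study. Its main content is that expressivity can fail in only one way: the mixing matrix must decompose in boundedly many rounds of splitting and rank-one correction. No sparsity, symmetry, orthogonality, or genericity of that matrix is assumed.

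**Contributions.** All results concern one layer with a linear readout and the gated structures of Definition 4.1.

1. Mixing depth is introduced. Theorem 4.3 shows that unbounded mixing depth plus rank is equivalent to maximal expressivity, to exact interpolation of token sequences, and to the absence of a polynomial identity.
2. Theorem 4.4 characterises the sequences of structures that admit maximal probabilistic expressivity.
3. Theorem 4.5 gives an explicit mixing depth that suffices for a given signature level. Theorem 4.6 gives one target that no model with bounded mixing depth and rank can approximate, at any width and with any number of heads.

**Related work.** The random-feature arguments in [1, 2, 3] descend from randomised signatures [5], and show that certain products of matrices produce almost orthogonal vectors. An arbitrary mixing matrix offers no such estimate, so the argument here uses linear independence instead. Other work studies state-tracking and the effect of stacking layers [6, 7, 8], which are different questions from one-layer universality.

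The definition of mixing depth combines two ideas from graph theory. DAG-depth alternates restriction to reachable sets with vertex deletion [9]. SC-depth, which is equivalent to shrub-depth for boundedness, alternates disjoint unions with complementation of vertex sets [10]. Obstructions to bounded shrub-depth of undirected graphs were found in [11, 12]. Those theorems are analogues of the structure theorem below, but they do not apply to arbitrary real matrices and are not used. Polarisation, rank-one substitutions, alternating sums, and the link between local linear dependence and identities are classical tools in the theory of polynomial identities [13, 14, 15].

## 2 Background

### 2.1 Linear controlled differential equations

Fix $T>0$ and $d\ge2$. Let $\mathcal X$ be the space of continuous bounded-variation paths $\omega:[0,T]\to\mathbb R^d$ with $\omega_0=0$ and $\omega^1_t=t$, under the $1$-variation topology. A model consists of matrices $A^1,\dots,A^d\in\mathbb R^{d_h\times d_h}$, an initial state $h_0$, and a linear readout $\ell$. Its output is $\ell(h_T)$, where
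$$
\mathrm dh_t=\sum_{i=1}^dA^ih_t\,\mathrm d\omega^i_t .
$$
The associated *token model* reads a word over $\{1,\dots,d\}$, applies $h\mapsto(I+A^i)h$ for each letter $i$, and then applies $\ell$. This is the first-order scheme of [1] with one-hot increments.

### 2.2 Signatures

For a word $w=i_1\cdots i_k$, write $A^w=A^{i_k}\cdots A^{i_1}$ and
$$
S^w(\omega)=\int_{0<t_1<\dots<t_k<T}\mathrm d\omega^{i_1}_{t_1}\cdots\mathrm d\omega^{i_k}_{t_k}.
$$
The length $|w|$ is the *level* of this signature coordinate. If $\omega$ has variation at most $R$, then $|S^w(\omega)|\le R^{|w|}/|w|!$, and Picard iteration gives
$$
h_T=\sum_wS^w(\omega)\,A^wh_0. \tag{1}
$$
We use the standard fact that the span of the $S^w$ is dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\mathcal X$ [4, 16]. The number of coordinates up to level $n$ is $D_n=1+d+\dots+d^n$.

## 3 Expressivity

The following two notions are taken from [1].

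**Definition 3.1.** A class of models is *maximally expressive* if its outputs are dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\mathcal X$.

**Definition 3.2.** A sequence of laws $\mathbb P_N$ for $(A^1,\dots,A^d,h_0)$ has *maximal probabilistic expressivity* if, for all compact $\mathcal K\subset\mathcal X$, $f\in C(\mathcal K)$, and $\epsilon>0$,
$$
\mathbb P_N\Big\{\exists\,\ell:\ \sup_{\mathcal K}|f-\ell(h_T)|<\epsilon\Big\}\longrightarrow1 .
$$

## 4 Gated structured linear CDEs

### 4.1 Introduction

**Definition 4.1.** A *gated structure* consists of a finite set $E$ of gates, matrices $U\in\mathbb R^{d_h\times E}$ and $W\in\mathbb R^{E\times d_h}$, and an integer $0\le r\le d_h$. Its models have
$$
A^i=U\operatorname{diag}(\theta^i)W+P^i(Q^i)^\top,\qquad \theta^i\in\mathbb R^E,\quad P^i,Q^i\in\mathbb R^{d_h\times r}.
$$
The parameters are the $\theta^i,P^i,Q^i$ and $h_0$. The *mixing matrix* is $M=WU$.

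Each gate scales one matrix of rank at most one, and $M_{xy}$ measures how the output of gate $y$ feeds gate $x$. For $r=0$, the resulting sets of matrices are exactly the linear spaces spanned by rank-one matrices. A sparsity pattern, including a block-diagonal one, has one gate per permitted entry. DPLR has $U=W=I$, and the Walsh–Hadamard structure has $W=I$ and $U$ a Hadamard matrix. Trainable $U$ and $W$ are covered by taking the family of all their permitted values.

### 4.2 Mixing depth

Write $m_y$ for column $y$ of $M$, $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M[C]=M[C,C]$. Let $\mathbb R^C$ denote the vectors supported on $C$. A set $C\subseteq E$ is *closed* if $m_y\in\mathbb R^C$ for all $y\in C$.

**Definition 4.2.** A square matrix has *mixing depth* $\operatorname{md}(M)=0$ if it is zero or empty. It has $\operatorname{md}(M)\le t+1$ if its index set is a union of closed sets $C$, each admitting a matrix $L_C$ of rank at most one with $\operatorname{md}(M[C]-L_C)\le t$.

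The closed sets may overlap, and each receives its own correction. Thus $\operatorname{md}(M)\le\operatorname{rank}M$, while the identity matrix has mixing depth one.

### 4.3 Characterisation

A *polynomial identity* of a family of structures is a non-zero real non-commutative polynomial that vanishes whenever its variables are replaced by matrices from any one structure in the family.

**Theorem 4.3.** *For any family of gated structures, the following are equivalent.*

- *(a) $\operatorname{md}(WU)+r$ is unbounded over the family.*
- *(b) The family is maximally expressive.*
- *(c) Finite sums of its outputs, that is, its multi-head models, are maximally expressive.*
- *(d) For every $n$, one of its token models realises every real function on words of length at most $n$, by varying only the readout.*
- *(e) The family has no polynomial identity.*

In particular, neither extra heads nor a free term of bounded rank can make a gated family maximally expressive. The same is true of an input-driven bias, since representing it by a constant hidden coordinate increases $r$ by only one.

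**Theorem 4.4.** *Consider a sequence of gated structures with mixing matrices $M_N$ and ranks $r_N$.*

- *If $\operatorname{md}(M_N)+r_N\not\to\infty$, no sequence of laws on their parameters has maximal probabilistic expressivity.*
- *If $\operatorname{md}(M_N)+r_N\to\infty$, then for any absolutely continuous laws on the parameters there are deterministic $\sigma_N>0$ such that $(\sigma_NA^1,\dots,\sigma_NA^d,h_0)$ has maximal probabilistic expressivity.*

The rescaling cannot be omitted in this generality (Remark B.6).

### 4.4 Finite hidden dimension

Both theorems follow from two finite-dimensional statements.

**Theorem 4.5.** *Let $n\ge1$. Suppose a gated structure has $r\ge D_n$ or*
$$
\operatorname{md}(M)>\tau_n:=12(n+1)^2D_n\log_2\big((n+1)D_n\big).
$$
*Then, for almost every choice of parameters, the vectors $A^wh_0$ with $|w|\le n$ are linearly independent. For each such choice, readouts of the model with matrices $\sigma A^i$ approximate every $S^w$ with $|w|\le n$ to error $O(\sigma)$ as $\sigma\to0$, uniformly over paths of variation at most any fixed $R$.*

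Linear independence requires $d_h\ge D_n$. Hence, for structures whose mixing depth is proportional to their width, Theorem 4.5 achieves it at a width that is optimal up to a polylogarithmic factor.

**Theorem 4.6.** *For every $t$ there are $n\in\mathbb N$, a word $u$ with $|u|\le n$, a compact $\mathcal K\subset\mathcal X$, and $\delta>0$ such that the family of all gated structures with $\operatorname{md}(M)+r\le t$ has the following properties.*

1. *Every finite sum $f$ of its outputs satisfies $\sup_{\mathcal K}|f-S^u|\ge\delta$.*
2. *The outputs of its token models satisfy a common non-trivial linear equation on words of length $n$.*
3. *It has a polynomial identity in two variables.*

Proofs are in Appendices A and B. The main difficulty is Theorem 4.5, where a linear dependence among matrix products must be converted into a decomposition of $M$. Setting one variable equal to a single gate turns a relation satisfied by a vector into a shorter relation satisfied by a column of $M$. Induction then covers $E$ by sets of small mixing depth that are closed up to a common low-dimensional error. A gluing lemma combines arbitrarily many such sets at a cost depending only on the dimension of that error.

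## 5 Examples

Two tests make the characterisation easy to apply.

**Proposition 5.1.** *For every square matrix $M$,*
$$
\operatorname{md}(M)\ge\min_{|X|=\lfloor|E|/2\rfloor}\operatorname{rank}M[E\setminus X,X].
$$

**Proposition 5.2.** *Suppose that, for every $k$, some matrix in a family has distinct indices $y_0,\dots,y_{k+1}$ for which $\prod_{j=0}^kM_{y_{j+1}y_j}$ is non-zero, but becomes zero under every other ordering of $y_1,\dots,y_k$. Then the family has unbounded mixing depth.*

Every $d_h/2\times d_h/2$ submatrix of a $\pm1$ Hadamard matrix of order $d_h\geq 2$ has squared Frobenius norm $d_h^2/4$ and squared operator norm at most $d_h$. Its rank is therefore at least $d_h/4$. By Proposition 5.1, Theorem 4.5 applies to every Hadamard matrix of order greater than $4\tau_n$.

Proposition 5.2 applies to cyclic shifts and cumulative-sum matrices, using consecutive indices. It also applies to the mixer on a square grid that sends each cell to its row sum plus its column sum, using the staircase $(1,1),(1,2),(2,2),(2,3),\dots$. All three mixers can be applied in $O(d_h)$ operations.

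For a negative example, index the gates by the leaves of a rooted tree of height $t$. Give each node a rank-one matrix supported on the leaves below it, and let $M$ be their sum. This hierarchical mixer can be dense and invertible. Removing the root's term splits it over the children, so its mixing depth is at most $t+1$.

**Table 1: Mixing depth and maximal expressivity.** Widths are unbounded, and $r=0$ except in the first row.

| Structure | Mixing depth | Maximally expressive |
|---|---|---|
| Diagonal plus rank $r$ | $1$ | Exactly when $r$ is unbounded |
| Blocks of size at most a fixed $b$ | $\le b$ | No |
| Householder reflection $\times$ diagonal | $\le2$ | No |
| Hierarchical mixer of fixed height $t$ $\times$ diagonal | $\le t+1$ | No |
| Hadamard $\times$ diagonal | $\ge d_h/4$ | Yes |
| Cyclic shift or cumulative sum $\times$ diagonal | Unbounded | Yes |
| Row-and-column sum $\times$ diagonal | Unbounded | Yes |

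## 6 Limitations and Future Work

The characterisation does not cover every conceivable structure. Tying parameters, or giving each channel its own mixer, can lead outside Definition 4.1. Non-linear readouts and stacked layers are also outside its scope.

Theorem 4.4 does not bound the scale $\sigma_N$ or the norm of the readout. It therefore does not replace the results of [1] at their specific normalisations, and it makes no claim about training. A version of mixing depth that accounts for conditioning would be useful here. Finally, the level $n$ produced by the proof of Theorem 4.6 grows like a tower in $t$. Its correct order is left open.

## 7 Conclusion

For one-layer linear CDEs with rank-one gates, a free low-rank term, and a linear readout, maximal expressivity is equivalent to unbounded mixing depth plus rank. The same quantity governs random initialisations after rescaling, multi-head models, and token sequences. Within this class, deciding whether a new architecture is universal reduces to studying its mixing matrix.

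## Appendix A: Mixing Depth

### A.1 Basic properties

**Lemma A.1.** *The following hold.*

1. *$\operatorname{md}(M[S])\le\operatorname{md}(M)$ for $S\subseteq E$.*
2. *$\operatorname{md}(M+L)\le\operatorname{md}(M)+\operatorname{rank}L$.*
3. *If $E$ is a union of closed sets $C$ with $\operatorname{md}(M[C])\le t$, then $\operatorname{md}(M)\le t$.*
4. *$\operatorname{md}(M[S\cup\{y\}])\le\operatorname{md}(M[S])+2$.*

*Proof.* For (1), induct on the mixing depth, intersecting each closed set with $S$ and restricting its correction. For (2), take $C=E$ and remove one rank-one summand of $L$ at a time. Part (3) is immediate for $t=0$. For $t>0$ it holds because a closed set of $M[C]$ is closed for $M$. For (4), assume $y\notin S$. Zeroing row and column $y$ is a change of rank at most two that makes both $S$ and $\{y\}$ closed, so (2) and (3) apply. ∎

*Proof of Proposition 5.1.* We show by induction that, if $\operatorname{md}(M)\le t$, then $E$ has an ordering in which every initial segment $X$ satisfies $\operatorname{rank}M[E\setminus X,X]\le t$. The case $t=0$ is clear.

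Draw an arc $y\to x$ when $M_{xy}\ne0$. Order the strongly connected components so that every initial union of them is closed. Each component $K$ lies in one of the closed sets of Definition 4.2. By Lemma A.1(1), $M[K]$ is within rank one of a matrix of mixing depth at most $t-1$. Order $K$ by the inductive hypothesis for that matrix. If $X$ ends in $K$, all non-zero entries of $M[E\setminus X,X]$ lie in $M[K\setminus X,K\cap X]$, which has rank at most $t$. ∎

### A.2 Gluing

Let $H\subseteq\mathbb R^E$ be a subspace. Call $C$ *$H$-closed* if $m_y\in H+\mathbb R^C$ for all $y\in C$. Unions of $H$-closed sets are $H$-closed, and every $H$-closed set satisfies $\operatorname{rank}M[E\setminus C,C]\le\dim H$.

**Lemma A.2.** *Let $\dim H\le h$, and let $\mathcal C$ be a family of $H$-closed sets with $\operatorname{md}(M[C])\le t$ for all $C\in\mathcal C$. Then their union $S$ satisfies*
$$
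\operatorname{md}(M[S])\le t+2h+3h\lceil\log_2(2h+1)\rceil .
$$

*Proof.* First consider two members $C,C'$. In $M[C\cup C']$, set the blocks $M[C'\setminus C,C]$ and $M[C\setminus C',C']$ to zero. They use disjoint rows, and each has rank at most $h$. In the new matrix both $C$ and $C'$ are closed, and each of their principal submatrices has changed by rank at most $h$. Lemma A.1 bounds the mixing depth of the new matrix by $t+h$, so
$$
\operatorname{md}(M[C\cup C'])\le t+3h.
$$
Since unions remain $H$-closed, merging in pairs shows that a union of $s$ members has mixing depth at most $t+3h\lceil\log_2s\rceil$.

We now remove the dependence on $s$. Let $H_0$ be the span of the vectors of $H$ that are supported on a union of two members of $\mathcal C$, not necessarily distinct. Choose a basis of $H_0$ from these vectors. This gives a union $S_0$ of at most $2h$ members such that $H_0\subseteq\mathbb R^{S_0}$.

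For each $y\in S$, choose a member $C_y\ni y$ and $\eta_y\in H$ with $m_y-\eta_y\in\mathbb R^{C_y}$. Let $M'$ be the matrix on $S$ with columns $m_y-\eta_y$. Then $\operatorname{rank}(M[S]-M')\le h$.

Suppose $y\in C\in\mathcal C$, and choose $\eta\in H$ with $m_y-\eta\in\mathbb R^C$. The difference $\eta-\eta_y$ is supported on $C\cup C_y$, so it belongs to $H_0$. Hence $m_y-\eta_y\in\mathbb R^{C\cup S_0}$. As $S_0$ is itself a union of members, every set $C\cup S_0$ is closed for $M'$.

These sets cover $S$, and each is a union of at most $2h+1$ members. By the first paragraph and Lemma A.1(2, 3),
$$
\operatorname{md}(M')\le t+3h\lceil\log_2(2h+1)\rceil+h.
$$
Returning from $M'$ to $M[S]$ costs at most a further $h$. ∎

Put $\gamma(h)=12h\log_2h$. For $h\ge2$,
$$
2+2h+3h\lceil\log_2(2h+1)\rceil\le2+8h+3h\log_2h\le\gamma(h). \tag{2}
$$

## Appendix B: Expressivity

### B.1 Relations

Let $J$ be a finite set of labels. For $i\in J$, let $\theta^i\in\mathbb R^E$ be a variable and set $B^i=M\operatorname{diag}(\theta^i)$. In this subsection, words have distinct letters from $J$. A word is *full* if it uses all of $J$.

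A *term on* $v\in\mathbb R^E$ is a function $\theta\mapsto c(\theta)B^wv$, where $c$ is a multilinear form in exactly those variables whose labels are absent from $w$. For a full word, $c$ is a constant. Let $\mathcal T_J(H)$ be the span of all terms on vectors of $H$.

We say that $v$ *has a relation of degree $k$ modulo $H$* if, for a set $J$ of size $k$, there is a sum of terms
$$
\sum_wc_w(\theta)B^wv\in\mathcal T_J(H)
$$
with $c_w\neq0$ for at least one full word $w$. For $k=0$, this says that $v\in H$.

**Lemma B.1.** *Suppose $v$ has a relation of degree $k\ge1$ modulo $H$. Then there is $\eta\in H$ such that, for every $y\in\operatorname{supp}(v-\eta)$, the column $m_y$ has a relation of degree $k-1$ modulo $H+\mathbb Rv$.*

*Proof.* Using a basis $(\zeta_j)$ of $H$, write the relation as
$$
\sum_wc_wB^wv-\sum_{j,w}c_{j,w}B^w\zeta_j=0. \tag{3}
$$
Normalise so that $c_{w^*}=1$ for a full word $w^*=iw'$, and put $\eta=\sum_jc_{j,w^*}\zeta_j$. Fix $y$ and substitute $\theta^i=e_y$, so that $B^i=m_ye_y^\top$. Let $J'=J\setminus\{i\}$.

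A summand of (3) whose word omits $i$ becomes an element of $\mathcal T_{J'}(H+\mathbb Rv)$. A summand $cB^wz$ whose word is $w=aib$ becomes
$$
c\,(B^az)_y\,B^bm_y .
$$
This is a term on $m_y$, because its coefficient is multilinear in the variables of $J'$ absent from $b$.

The word $w'$ is full for $J'$, so $b=w'$ forces $a$ to be empty and $w=w^*$. The total coefficient of $B^{w'}m_y$ is therefore $(v-\eta)_y$. When this is non-zero, (3) becomes the required relation. ∎

**Proposition B.2.** *Suppose $v$ has a relation of degree $k$ modulo $H$, and let $h\ge\max(2,\dim H+k)$. Then there is an $H$-closed set $C$ with*
$$
v\in H+\mathbb R^C,\qquad\operatorname{md}(M[C])\le k\gamma(h).
$$

*Proof.* Induct on $k$ with $h$ fixed. For $k=0$, take $C=\emptyset$.

For $k\ge1$, take $\eta$ from Lemma B.1 and put $H'=H+\mathbb Rv$, so that $\dim H'+k-1\le h$. For each $y\in\operatorname{supp}(v-\eta)$, the inductive hypothesis gives an $H'$-closed set $C_y$ with
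$$
m_y\in H'+\mathbb R^{C_y},\qquad \operatorname{md}(M[C_y])\le(k-1)\gamma(h).
$$
Thus $C_y\cup\{y\}$ is also $H'$-closed. Let $C$ be the union of these sets. Lemma A.1(4), Lemma A.2, and (2) give $\operatorname{md}(M[C])\le k\gamma(h)$.

Since $C$ contains $\operatorname{supp}(v-\eta)$, we have $v\in H+\mathbb R^C$. Consequently $H'+\mathbb R^C=H+\mathbb R^C$, and the $H'$-closed set $C$ is in fact $H$-closed. ∎

**Proposition B.3 (Structure theorem).** *Suppose every column of $M$ has a relation of degree $k$ modulo the same subspace $H$, and let $h\ge\max(2,\dim H+k)$. Then*
$$
\operatorname{md}(M)\le(k+1)\gamma(h).
$$
*In particular, if the matrices $M\operatorname{diag}(\theta)$ satisfy a polynomial identity of degree $k\ge2$, then $\operatorname{md}(M)\le12k(k+1)\log_2k$.*

*Proof.* Apply Proposition B.2 to each $m_y$, obtaining $C_y$. The sets $C_y\cup\{y\}$ are $H$-closed and cover $E$, so Lemma A.1(4), Lemma A.2, and (2) give the bound. A polynomial identity of degree $k$ on a real linear space polarises to a non-zero multilinear identity of degree $k$. This gives every vector a relation modulo $H=0$. ∎

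### B.2 Large mixing depth

An identity has constant coefficients, whereas a dependence within a single model may have coefficients that vary with its parameters. The next proposition handles this.

**Proposition B.4.** *Let $n\geq1$ and $B^i=M\operatorname{diag}(\theta^i)$ for $1\le i\le d$. Suppose the vectors $(B^wv)_{|w|\le n}$, indexed by all words over $\{1,\dots,d\}$, are linearly dependent for every $\theta$ and every $v\in\operatorname{range}M$. Then $\operatorname{md}(M)\le\tau_n$.*

*Proof.* Choose a minimal set $\Omega$ of these words for which $(B^wv)_{w\in\Omega}$ is always dependent, and fix $w^*\in\Omega$. By minimality, there is a set of $|\Omega|-1$ rows on which the minor with columns $\Omega\setminus\{w^*\}$ is not identically zero. An empty minor equals one. Appending an arbitrary row and expanding the resulting vanishing determinant gives
$$
\sum_{w\in\Omega}c_w(\theta,v)B^wv=0,\qquad c_{w^*}\not\equiv0, \tag{4}
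$$
where the $c_w$ are signed minors. Every summand is homogeneous of degree $|\Omega|$ in $v$ and of degree $n_i$ in $\theta^i$, where $n_i$ counts the occurrences of $i$ in the words of $\Omega$. Thus $\sum_in_i\le nD_n$.

Replace $v$ by $v_1+\dots+v_{|\Omega|}$ and each $\theta^i$ by a sum of $n_i$ new gate variables. The multilinear part of (4) is
$$
\sum_{j,\tilde w}c_{j,\tilde w}B^{\tilde w}v_j=0. \tag{5}
$$
Here $\tilde w$ runs over words in distinct new labels that lift a word $w\in\Omega$. The coefficient $c_{j,\tilde w}$ is the full polarisation of $c_w$, evaluated on all variables except $v_j$ and those of $\tilde w$.

Fix a lift $\tilde w^*$ of $w^*$, with label set $J$. The multilinear form $c_{1,\tilde w^*}$ is non-zero. We can therefore freeze $v_2,\dots,v_{|\Omega|}$ at vectors in $\operatorname{range}M$, and each gate variable outside $J$ at a coordinate vector $e_y$, so that this form takes a non-zero value. Let $H$ be spanned by the frozen $v_j$ and the columns $m_y$ for the chosen $y$. Then
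$$
\dim H+|J|\le|\Omega|+\sum_in_i\le(n+1)D_n .
$$

Now fix any $v_1\in\operatorname{range}M$ and regard (5) as a function of the variables in $J$. Its summands are of three kinds.

- If $\tilde w$ contains a frozen label, write $\tilde w=aib$ with $i$ the last such label, frozen at $e_y$. The summand is $B^bm_y$ times a form that is multilinear in the variables of $J$ absent from $b$. It lies in $\mathcal T_J(H)$.
- If $\tilde w$ has no frozen label and $j\ne1$, the summand is a term on $v_j\in H$.
- The remaining summands are terms on $v_1$, and the full word $\tilde w^*$ has a non-zero coefficient.

Hence every vector in $\operatorname{range}M$ has a relation of degree $|J|\le n$ modulo the same $H$. Proposition B.3 with $h=(n+1)D_n$ completes the proof. ∎

*Proof of Theorem 4.5.* If $\operatorname{md}(M)>\tau_n$, Proposition B.4 provides $\theta$ and $v=Mg$ for which the $B^wv$ with $|w|\le n$ are independent. Set the low-rank terms to zero and $h_0=Ug$. Since $WA^i=B^iW$, we have $WA^wh_0=B^wv$. Thus the $A^wh_0$ are independent.

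If $r\ge D_n$, set $\theta=0$ and index $D_n$ hidden coordinates by words of length at most $n$. Let $A^i$ append the letter $i$ to words shorter than $n$ and kill all other basis vectors. It has rank at most $r$, and taking $h_0$ to be the empty word gives independence.

In either case, a $D_n\times D_n$ minor is a non-zero polynomial in the parameters, so independence holds almost everywhere.

At such a parameter choice, take linear forms $\ell_w$ with $\ell_w(A^uh_0)=\delta_{wu}$ for $|u|,|w|\le n$. Let $h^\sigma_T$ be the final state for the matrices $\sigma A^i$, and put $\alpha=\max_i\|A^i\|$. By (1), for $0<\sigma\le1$ and paths of variation at most $R$,
$$
\big|\sigma^{-|w|}\ell_w(h_T^\sigma)-S^w\big|
\le\sum_{k>n}\sigma^{k-|w|}\|\ell_w\|\|h_0\|\frac{(d\alpha R)^k}{k!}
\le\sigma\|\ell_w\|\|h_0\|e^{d\alpha R}. \tag{6}
$$
This is the claimed approximation. ∎

### B.3 Bounded mixing depth

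**Lemma B.5.** *Let $p$ be a non-zero homogeneous real polynomial of positive degree in two non-commuting variables, and let $\rho\ge0$ be an integer. There is another such polynomial $p'$ with the following property, over any field containing $\mathbb R$. If $p(X,Y)=0$ and both $X'-X$ and $Y'-Y$ have rank at most $\rho$, then $p'(X',Y')=0$.*

*Proof.* Let $k=\deg p$. Telescoping each monomial shows that $Z=p(X',Y')$ has rank at most $R=\rho k2^k$. Choose distinct monomials $w_0,\dots,w_{R^2}$ of equal length, and set
$$
p'=\sum_{\pi}\operatorname{sgn}(\pi)\,(pw_{\pi(0)})\cdots(pw_{\pi(R^2)})\,p,
$$
where $\pi$ runs over permutations of $\{0,\dots,R^2\}$. The $pw_j$ are linearly independent and homogeneous of equal degree. Their products in different orders are therefore independent, and $p'\ne0$.

The $R^2+1$ operators $Zw_j(X',Y')$ preserve $\operatorname{range}Z$. Their restrictions to it are linearly dependent, so their alternating product vanishes there. Hence $p'(X',Y')=0$. ∎

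*Proof of Theorem 4.6.* Work over the field $\mathbb R(s)$, and let $F$ be either of the maps
$$
F(A)=I+A,\qquad F(A)=(I-sA)^{-1}.
$$
Both send $0$ to $I$, respect restrictions and intertwining maps, and satisfy $\operatorname{rank}(F(A)-F(A'))\le\operatorname{rank}(A-A')$.

*Step 1: an identity for the mixing matrix.* Put $p_0=z_0-z_1$, and obtain $p_{j+1}$ from $p_j$ by Lemma B.5 with $\rho=1$. We claim that $p_j(F(B),F(B'))=0$ whenever $\operatorname{md}(M)\le j$, $B=M\operatorname{diag}(\theta)$, and $B'=M\operatorname{diag}(\theta')$.

This is clear for $j=0$. For the inductive step, let $C$ be a closed set from Definition 4.2. The space $\mathbb R^C$ is invariant under $B$, and the restriction is within rank one of $(M[C]-L_C)\operatorname{diag}(\theta|_C)$. The same holds for $B'$. Thus $p_{j+1}(F(B),F(B'))$ vanishes on $\mathbb R^C$. These spaces span $\mathbb R^E$, proving the claim.

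*Step 2: an identity for the structure.* For $A=U\operatorname{diag}(\theta)W$ and $A'=U\operatorname{diag}(\theta')W$, we have $WF(A)=F(B)W$, and likewise for $A'$. Hence $p_t(F(A),F(A'))$ has range in $\ker W$, where both $F(A)$ and $F(A')$ act as the identity. It follows that $p_0p_t$ vanishes at $(F(A),F(A'))$.

Apply Lemma B.5 once more, with $\rho=2t$. This gives a non-zero polynomial
$$
p=\sum_{w\in\{0,1\}^n}c_w\,z_{w_n}\cdots z_{w_1},
$$
depending only on $t$, such that $p(F(A),F(A'))=0$ even after terms of rank at most $2t$ are added to $A$ and $A'$. Taking $F(A)=I+A$ proves parts 2 and 3, since $p(1+z_0,1+z_1)\ne0$.

*Step 3: continuous time.* Let $\Delta=\{\lambda\in[0,T]^n:\sum_j\lambda_j=T\}$, with measure $\mathrm d\lambda_1\cdots\mathrm d\lambda_{n-1}$. For $w\in\{0,1\}^n$, let $\omega^{w,\lambda}$ be the piecewise linear path whose $j$th piece has duration $\lambda_j$ and velocity $e_1+w_je_2$. This path depends continuously on $\lambda$ in $1$-variation, so these paths form a compact set $\mathcal K$. Define a bounded linear functional on $C(\mathcal K)$ by
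$$
\Lambda(f)=\sum_wc_w\int_\Delta f(\omega^{w,\lambda})\,\mathrm d\lambda .
$$
Define homogeneous polynomials $q_k$ of degree $k$, possibly zero, by
$$
p\big((1-sa_1)^{-1},\,(1-s(a_1+a_2))^{-1}\big)=\sum_{k\ge0}s^kq_k(a_1,a_2).
$$
The flow along $\omega^{w,\lambda}$ is the ordered product of the matrices $\exp(\lambda_j(A^1+w_jA^2))$. Expand these exponentials and use the Dirichlet integral
$$
\int_\Delta\prod_j\frac{\lambda_j^{k_j}}{k_j!}\,\mathrm d\lambda=\frac{T^{k+n-1}}{(k+n-1)!},\qquad k=\sum_jk_j .
$$
For arbitrary matrices, this gives
$$
\Lambda(\ell(h_T))=\sum_{k\ge0}\frac{T^{k+n-1}}{(k+n-1)!}\,\ell\big(q_k(A^1,A^2)h_0\big). \tag{7}
$$
In our family, the low-rank parts of $A^1$ and $A^1+A^2$ have rank at most $2t$. Step 2 with $F(A)=(I-sA)^{-1}$ shows that every $q_k(A^1,A^2)$ vanishes. Thus $\Lambda$ annihilates all finite sums of outputs.

On the other hand, some $q_k$ with $k\le n$ is a non-zero polynomial. Indeed, the lowest-degree part of the series is the lowest-degree part of $p(1+z_0,1+z_1)$, evaluated at the invertible change of variables $(a_1,a_1+a_2)$. Every $S^u$ is the output of an unstructured nilpotent model, namely the word-appending model in the proof of Theorem 4.5. Applying (7) to it shows that $\Lambda(S^u)$ is a positive multiple of the coefficient of $a_{u_k}\cdots a_{u_1}$ in $q_k$, where $k=|u|$. Choose $u$ for which this coefficient is non-zero. Part 1 follows with $\delta=|\Lambda(S^u)|/\|\Lambda\|$. ∎

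### B.4 The characterisation

*Proof of Theorem 4.3.* Assume (a). For every $n$, some structure satisfies the hypothesis of Theorem 4.5. Its matrices remain in the structure after rescaling, so (6) and the density of signature functionals give (b). Clearly (b) implies (c).

The states of the token model on words of length at most $n$ are obtained from the $A^wh_0$ by a unitriangular transformation. They are therefore independent, which gives (d). Theorem 4.5 holds for any number of channels, and the independence it provides excludes identities of degree at most $n$ in that many variables. This gives (e).

If (a) fails, the three parts of Theorem 4.6 contradict (c), (d), and (e), respectively. ∎

*Proof of Theorem 4.4.* If $\operatorname{md}(M_N)+r_N$ is bounded along a subsequence, Theorem 4.6 gives a target and a tolerance for which the probability of success is zero along that subsequence.

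Otherwise, choose $n_N\to\infty$ such that, for large $N$, Theorem 4.5 applies at level $n_N$. Independence then holds almost surely. Take the dual forms $\ell_w$ of least norm. The constant multiplying $\sigma$ in (6), with $R=N$ and maximised over $|w|\le n_N$, is an almost surely finite random variable $\Gamma_N$. Choose $\sigma_N\in(0,1]$ such that
$$
\mathbb P_N\{\sigma_N\Gamma_N\le1/N\}\ge1-1/N.
$$
Given $\mathcal K$, $f$, and $\epsilon$, choose a finite sum $\sum_w\beta_wS^w$ within $\epsilon/2$ of $f$. For large $N$, its level is at most $n_N$ and all paths in $\mathcal K$ have variation at most $N$. On the event above, a readout then approximates this sum within $\sum_w|\beta_w|/N$, which is eventually below $\epsilon/2$. ∎

*Proof of Proposition 5.2.* If mixing depth were bounded, Theorem 4.6 and polarisation would give a multilinear identity $\sum_wc_wB^w=0$ of some degree $k$, for all $B^j=M\operatorname{diag}(\theta^j)$ in the family. Relabel the variables so that $c_{1\cdots k}\ne0$, and set $\theta^j=e_{y_j}$. Apply the identity to $m_{y_0}$ and read coordinate $y_{k+1}$. Only the natural ordering contributes, so $c_{1\cdots k}\prod_{j=0}^kM_{y_{j+1}y_j}=0$, a contradiction. ∎

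**Remark B.6.** Rescaling can be necessary in Theorem 4.4. Take $W=I$, $r=0$, and $U=I+\varepsilon_NH_N$, where $H_N$ is a Hadamard matrix of order $2^N$ and $\varepsilon_N>0$. Proposition 5.1 gives mixing depth at least $2^N/4$. Draw all parameters independently from the standard Gaussian law.

Let $\mathcal K$ consist of the straight paths with velocity $e_1+xe_2$, for $x\in[0,1]$, together with one bent path having the same endpoints as one of them. Let $f$ be the indicator of the bent path. At $\varepsilon_N=0$, the hidden coordinates are almost surely linearly independent exponentials on $\mathcal K$. They depend only on the endpoint, so their span is at distance at least $1/2$ from $f$.

Distance to the span of finitely many independent functions is continuous in those functions. We can therefore choose $\varepsilon_N>0$ so small that this distance exceeds $1/4$ with probability at least $1/2$. The unscaled laws then fail to have maximal probabilistic expressivity.
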